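\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Esq}{\mathrm{Err}_{\mathrm{sq}}}
\newcommand{\Elog}{\mathrm{Err}_{\mathrm{log}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Networks of Learners Aggregate Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Kearns, Roth and Ryu, each agent in a directed acyclic graph (DAG) fits a predictor from some of the features and from its parents' predictions. Long paths that cover the features regularly are known to aggregate information, and the optimal rate on such paths is known. We characterize aggregation for arbitrary DAGs and arbitrary allocations of blocks of features.

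For least squares, we determine the worst-case excess error exactly. Use a signed unit flow through the DAG as the conductances of an electrical circuit, and inject each part of the benchmark predictor as a current at agents who observe it. The error is the least expected power such a circuit can dissipate, minus the second moment of the benchmark. For logistic regression, we give a combinatorial parameter that is necessary and sufficient for aggregation, and that determines the rate up to constants when the number of blocks is fixed. The worst case allows agents to hold side features, but these are not needed when no agent's set of blocks contains another's.

The two losses, which behave alike on paths, differ on general networks. On a dense random DAG with $N$ agents the error is $\Theta(N^{-3/2})$ for least squares and $\Theta(N^{-1})$ for logistic regression, and some networks aggregate under the first loss but not the second. Finally, when features are allocated at random, least squares agents aggregate if and only if the last-passage percolation time of the DAG diverges.
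\end{abstract}

\section{Introduction}

The central theorems of social learning say \emph{which networks learn}. Golub and Jackson \cite{GJ} identify the networks on which naive averaging recovers the truth, and Acemoglu et al.\ \cite{ADLO} do so for Bayesian agents with unbounded private beliefs. Both assume conditionally independent signals about one unknown state.

Kearns, Roth and Ryu \cite{KRR} introduced a model without this assumption. Features and a label follow an arbitrary joint distribution. Each agent in a DAG sees some features and its parents' predictions, runs a regression on them, and publishes its own prediction. The network aggregates information if its last agent competes with a benchmark that uses all of the features. They proved that a path of $D$ agents, any $M$ consecutive of whom see every feature, gives excess error $O(M/\sqrt D)$, and that some depth is necessary. Bateni et al.\ \cite{Rates} then showed that the optimal rate for such paths is $\Theta(M^2/D)$ when $D\ge M^2$, for both least squares and logistic regression.

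These guarantees use a single path and ignore the rest of the network. They do not tell us whether a covered path is needed, or what the other edges are worth. The experiments in \cite{KRR} suggest that other features of the topology matter, and that paper proposes studying them. We therefore ask:
\begin{quote}
\textit{Given any network and any allocation of features, what is the best guarantee that holds for its last agent?}
\end{quote}

\subsection{Our Results and Techniques}

We group the features into $d$ \emph{blocks} of unrestricted size. A network specifies the DAG and the blocks that each agent sees. A benchmark is a sum $g=g_1+\dots+g_d$, where $g_j$ is linear in block $j$. We write $\Esq$ and $\Elog$ for the worst-case excess squared and logistic loss of the last agent against benchmarks with $\sum_j\|g_j\|_{L_2}\le1$. This is the block version of the usual $\ell_1$ normalization.

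\paragraph{An Exact Formula for Least Squares.}
Add a ground vertex with an edge to every agent, and send one unit of flow $w$ from the ground to the last agent. Regard the flow on each edge as its conductance. Negative values are allowed, provided that the grounded Laplacian $L_w$ is positive definite. Now split each $g_j$ among the agents who see block $j$, and let $\iota$ be the resulting random vector of currents. Theorem~\ref{thm:exact} shows that for every network and every nonsingular Gram matrix of $g_1,\dots,g_d$,
\[
\text{worst-case excess error}\;=\;\inf_{\text{flows, splits}}\ \E\big[\iota^TL_w^{-1}\iota\big]-\E[g^2].
\]
No constant is lost, and the value is computed by a semidefinite program of order $N+d$, where $N$ is the number of agents. So every valid guarantee can be proved, to any precision, by exhibiting a circuit. The same formula is exact for Bayesian agents.

\paragraph{Beyond Squared Loss.}
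Give each agent a probability distribution over the blocks it does \emph{not} see. Charge one unit for each block used, plus the largest sum of squared $\ell_1$ changes in the distribution along a directed path. Let $\kappa$ be the smallest possible charge. Theorem~\ref{thm:kappa} shows that on every network
\[
\frac{1}{3000\min(d,\kappa)^2\,\kappa}\;\le\;\Elog\;\le\;\frac{35}{\kappa}.
\]
Thus logistic learners aggregate exactly when $\kappa\to\infty$, and for fixed $d$ their error is $\Theta(1/\kappa)$. The upper bound holds for every smooth convex loss. The lower bound also holds for least squares on trees, which include all of the topologies tested in \cite{KRR}.

\paragraph{Regression and Classification Differ.}
Outside of trees, least squares can do much better than $1/\kappa$. We bound what it can gain at a given depth by a Lov\'asz theta function, and we show that this bound is attained on dense random DAGs. There, under bounded coverage, $\Esq=\Theta(N^{-3/2})$ while $\Elog=\Theta(N^{-1})$ (Theorem~\ref{thm:random}). We also give networks on which $\Esq\to0$ while $\Elog$ stays above a constant (Proposition~\ref{prop:strip}).

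\paragraph{Random Allocations.}
In the random model of \cite{KRR}, the distribution is fixed first, and each agent then receives each feature with probability $p$. Put independent geometric weights on the agents, and let $\Lambda$ be the weight of the heaviest directed path. Theorem~\ref{thm:perc} shows, for arbitrary DAGs, that least squares agents aggregate if and only if $\Lambda\to\infty$ in probability. On a path, depth $O(1/(p\eta))$ gives error $\eta$, whatever the number of features. Coverage arguments, even with the optimal rate of \cite{Rates}, ask for depth at least of order $\log^2 d/(p^2\eta)$ when $p$ is small.

\paragraph{Scope.}
Like the upper bounds of \cite{KRR,Rates}, our guarantees do not depend on dimension and remain valid if agents see further features that the benchmark does not use. Our characterizations for fixed allocations are of guarantees of this kind. If no agent's set of blocks contains another's, the matching lower bounds use no side features. If the sets are nested and side features are forbidden, or if block sizes are capped, the upper bounds still hold but can be loose. Theorem~\ref{thm:perc} needs neither large blocks nor side features. All results are in the distributional regime.

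\subsection{Additional Related Work}

\paragraph{Networked Information Aggregation.}
The logistic version of the model is due to Bateni et al.\ \cite{Class}. Pal \cite{Pal} proves $\Omega(1/\sqrt D)$ lower bounds on paths, and \cite{Finite} treats finite samples. The work closest to ours is \cite{Rates}, discussed above, and \cite{Networks}, which \emph{designs} networks that aggregate $d$ scalar features exactly. Those designs rely on the feature space having dimension at most $d$. On Gaussian instances, logistic agents follow least squares agents up to rescaling \cite{Rates}, so our separation requires a different kind of instance. Dasaratha and He \cite{DH} quantify the effect of network structure for conditionally independent Gaussian signals, and Collina et al.\ \cite{Collab} study aggregation between two learners who interact repeatedly.

\paragraph{Sources of Our Techniques.}
The orthogonality conditions we start from were isolated in \cite{KRR}. Writing a worst case as a semidefinite program over Gram matrices is the performance estimation method of Drori and Teboulle \cite{DT} and Taylor et al.\ \cite{THG}. It has been applied to subspace searches \cite{DTay} and to block coordinate methods \cite{KHG}. Ranging over all side information, and realizing an outcome by giving each agent its own action as a signal, follows Bergemann and Morris \cite{BM}. We also use Maurey's sampling argument \cite{Pisier}, the analysis of greedy approximation \cite{DeVore}, the theta function \cite{Lovasz} with Juh\'asz's argument for random graphs \cite{Juhasz}, and a doubling argument like the one in \cite{Rates}.

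\section{Preliminaries}

For random variables we write $\ip{X}{Y}=\E[XY]$ and $\|X\|^2=\E[X^2]$.

\begin{definition}[Network]
A \emph{network} is a DAG on agents $1,\dots,N$, numbered in topological order, with sets $S_v\subseteq[d]$. Every agent has a directed path to the output agent $N$, and every audience $V_j=\{v:j\in S_v\}$ is nonempty. We write $\Pa(v)$ for the parents of $v$. The \emph{depth} $D$ is the largest number of agents on a directed path. The network is \emph{non-nested} if $S_u\not\subseteq S_v$ for all $u\ne v$.
\end{definition}

Agents with no path to $N$ do not affect the output and are always deleted. A network in which each agent has a block of its own is non-nested. Any network also becomes non-nested if we add, for each $v$, a block seen by everyone except $v$.

A \emph{smooth loss} is a function $\ell(t,y)\ge0$ that is convex in $t$ and has a $2$-Lipschitz derivative in $t$. Examples are squared loss $(t-y)^2$ and logistic loss $\ln(1+e^t)-yt$ with $y\in\{0,1\}$. A predictor $h$ has loss $\cL(h)=\E[\ell(h,y)]$ and \emph{residual} $r(h)=-\frac12\partial_t\ell(h,y)$. For squared loss, $r(h)=y-h$. The standard inequalities for smooth convex functions give
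\begin{equation}\label{eq:smooth}
\|r(h')-r(h)\|^2\;\le\;\cL(h')-\cL(h)+2\ip{r(h)}{h'-h}\;\le\;\|h'-h\|^2,
\end{equation}
with equality throughout for squared loss.

\begin{definition}[Instance]
An \emph{instance} is a joint distribution of a label $y$ and finitely many square-integrable features, with $\cL(0)<\infty$. Each feature either lies in one of the $d$ blocks or is a \emph{side feature}, seen by an arbitrary set of agents. The instance is \emph{pure} if it has no side features. The prediction $f_v$ of agent $v$ minimizes $\cL$ over the span of the blocks in $S_v$, its side features, and $\{f_u:u\in\Pa(v)\}$.
\end{definition}

We assume that $\cL$ attains its minimum on every subspace of the span of the features, and that agents break ties using only their own inputs.

\begin{definition}[Worst-Case Excess Error]
A \emph{benchmark} is a sum $g=\sum_jg_j$ with $g_j$ in the span of block $j$. Its \emph{size} is $\sum_j\|g_j\|$. We write $e_v=\cL(f_v)-\cL(g)$ and $r_v=r(f_v)$. The quantity $\Err_\ell$ is the supremum of $e_N$ over all instances and all benchmarks of size at most $1$.
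\end{definition}

If features have second moment at most $1$, size is at most the $\ell_1$ norm of the coefficients. In our lower bounds each $g_j$ is a multiple of a single feature, which can be scaled so that the two agree.

The first lemma restates the structural facts of \cite{KRR} for smooth losses.

\begin{lemma}[Orthogonality]\label{lem:basic}
In every instance,
\begin{equation}\label{eq:orth}
\ip{r_v}{g_j}=0\quad(j\in S_v),\qquad \ip{r_v}{f_u}=0\quad(u\in\Pa(v)\cup\{v\}).
\end{equation}
Consequently $e_v\le2\ip{r_v}{g}$, and $\|r_u-r_v\|^2\le e_u-e_v$ for each edge $u\to v$. For squared loss, each edge also satisfies $\ip{f_u}{f_v}=\|f_u\|^2$ and $\|f_v-f_u\|^2=\|f_v\|^2-\|f_u\|^2=e_u-e_v$.
\end{lemma}
\begin{proof}
Equations \eqref{eq:orth} are first-order optimality conditions. The two inequalities follow from the left side of \eqref{eq:smooth} with $h=f_v$, taking $h'=g$ and $h'=f_u$. For squared loss, \eqref{eq:orth} gives $\ip{f_u}{f_v}=\ip{f_u}{y}=\|f_u\|^2$, and the rest follows by expanding squares.
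\end{proof}

All of our lower bounds for fixed allocations rest on the converse: nothing but \eqref{eq:orth} constrains the agents.

\begin{lemma}[Realization]\label{lem:real}
Fix squared or logistic loss and a label $y$. Let $\cF$ be a finite-dimensional space of random variables, on each subspace of which $\cL$ has a minimizer. Suppose $g_1,\dots,g_d,f_1,\dots,f_N\in\cF$ satisfy \eqref{eq:orth}. Then there is an instance with features in $\cF$ in which $g_j$ is a feature of block $j$ and each agent $v$ predicts $f_v$. It can be taken pure if the network is non-nested and the projections of $r_1,\dots,r_N$ onto $\cF$ are linearly independent.
\end{lemma}
\begin{proof}
Let block $j$ consist of $g_j$, and give agent $v$ the side feature $f_v$. By induction on $v$, the variable $f_v$ lies in the span of the agent's inputs and its residual is orthogonal to them. By strict convexity it is the unique minimizer.

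For the second claim, let $\tilde r_v$ be the projection of $r_v$, and let $R_j=\mathrm{span}\{\tilde r_u:u\in V_j\}$. Take orthogonal complements within $\cF$. Let block $j$ be a spanning set of $R_j^\perp$ that includes $g_j$. Non-nestedness says that $\bigcap_{j\in S_v}V_j=\{v\}$, so linear independence gives $\bigcap_{j\in S_v}R_j=\mathrm{span}\{\tilde r_v\}$. The features of $v$ therefore span $\tilde r_v^\perp$. This space contains $f_v$, and the same induction applies.
\end{proof}

The linear independence condition holds in every application below.

\section{Least Squares Learners}\label{sec:linear}

In this section the loss is squared error. We first define the circuit associated with a network, and then show that it determines the worst-case error.

\subsection{Flows and Dissipated Power}

Add a ground vertex $0$ and an edge $0\to v$ for each agent $v$. For real weights $w$ on the edges of this enlarged graph, define the symmetric $N\times N$ matrix $L_w$ by
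\[
x^TL_wx=\sum_{u\to v}w_{uv}(x_v-x_u)^2,\qquad x_0:=0.
\]

\begin{definition}[Circuit]
The weights $w$ form a \emph{unit flow} if inflow minus outflow is $1$ at agent $N$ and $0$ at every other agent. A \emph{circuit} is a pair $(w,U)$, where $w$ is a unit flow with $L_w\succ0$, and $U\in\R^{N\times d}$ is a matrix whose $j$th column is supported on $V_j$ and sums to $1$. Entries of $w$ and $U$ may be negative. For a $d\times d$ matrix $C\succeq0$, let
\[
\cR(C)=\inf_{(w,U)}\ \tr\!\big(C\,U^TL_w^{-1}U\big)-\one^TC\one .
\]
\end{definition}

Circuits exist. For each $v$, send flow $1/N$ along the edge $0\to v$ and then along a path to $N$. The resulting unit flow $w^0$ has $L_{w^0}\succeq I/N$.

If $C$ is the Gram matrix of $g_1,\dots,g_d$ and $\iota=U(g_1,\dots,g_d)^T$, the trace equals $\E[\iota^TL_w^{-1}\iota]$. This is the expected power dissipated when the currents $\iota$ are injected into a circuit with conductances $w$. The subtracted term is $\|g\|^2$.

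\subsection{Analysis of Learners in an Arbitrary DAG}

\begin{lemma}[Every Circuit Gives a Guarantee]\label{lem:upper}
For any instance and any benchmark whose parts have Gram matrix $C$, we have $e_N\le\cR(C)$.
\end{lemma}
\begin{proof}
Fix a circuit, and put $f=(f_1,\dots,f_N)^T$ and $f_0=0$. By Lemma~\ref{lem:basic} and conservation of flow,
\[
\E[f^TL_wf]=\sum_{u\to v}w_{uv}\big(\|f_v\|^2-\|f_u\|^2\big)=\|f_N\|^2 .
\]
Since $\ip{g_j}{f_v}=\ip{g_j}{y}$ for $v\in V_j$, we also have $\E[\iota^Tf]=\ip{g}{y}$. Hence
\[
e_N=2\ip{g}{y}-\|f_N\|^2-\|g\|^2=\E\big[2\iota^Tf-f^TL_wf\big]-\|g\|^2\le\E\big[\iota^TL_w^{-1}\iota\big]-\|g\|^2 ,
\]
where the last step completes the square.
\end{proof}

Our main theorem says that no better guarantee exists.

\begin{theorem}[Exact Worst-Case Error]\label{thm:exact}
Fix any network and any $C\succ0$. The supremum of $e_N$, over all instances and all benchmarks whose parts have Gram matrix $C$, equals $\cR(C)$. Consequently,
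\[
\Esq=\sup\Big\{\cR(C)\;:\;C\succ0,\ \sum_j\sqrt{C_{jj}}\le1\Big\}.
\]
The suprema are approached by Gaussian instances, which are pure if the network is non-nested.
\end{theorem}
\begin{proof}
Let $\mathcal V$ be the linear space of pairs $(K,B)$, with $K$ a symmetric $N\times N$ matrix and $B\in\R^{N\times d}$, such that
\begin{itemize}
\item $K_{uv}=K_{uu}$ for every edge $u\to v$ between agents, and
\item for each $j$, the entries $B_{vj}$ with $v\in V_j$ have a common value, denoted $b_j$.
\end{itemize}
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
P=\sup\Big\{2\sum_jb_j-K_{NN}\;:\;(K,B)\in\mathcal V,\ \begin{pmatrix}K&B\\B^T&C\end{pmatrix}\succeq0\Big\}.
\end{equation}
Taking $K_{uv}=\min(u,v)$ and $B=0$ makes the matrix positive definite. So the program is strictly feasible, and $P$ is also the supremum over strictly feasible points.

\textbf{Step 1: Strictly feasible points are instances.}
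Given such a point, let $(f_1,\dots,f_N,g_1,\dots,g_d)$ be a centered Gaussian vector with that covariance matrix. Its coordinates are linearly independent, so some $y'$ in their span satisfies $\ip{y'}{f_v}=K_{vv}$ and $\ip{y'}{g_j}=b_j$ for all $v$ and $j$. Let $y$ be $y'$ plus an independent standard Gaussian. The constraints defining $\mathcal V$ then give \eqref{eq:orth}, and the residuals $y-f_v$ are linearly independent. Apply Lemma~\ref{lem:real}, with $\cF$ the span of $y$, the $f_v$ and the $g_j$. The resulting instance has
\[
e_N=2\sum_jb_j-K_{NN}-\one^TC\one .
\]
By Lemma~\ref{lem:upper}, $P$ is finite. It remains to show that $P\ge\cR(C)+\one^TC\one$.

\textbf{Step 2: Dual solutions are circuits.}
By strong duality under Slater's condition, there is a multiplier
\[
\begin{pmatrix}L&-U\\-U^T&Z\end{pmatrix}\succeq0
\]
such that for all $(K,B)\in\mathcal V$,
\[
2\sum_jb_j-K_{NN}+\tr(LK)-2\tr(U^TB)+\tr(ZC)\le P .
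\]
A linear function that is bounded above on a linear space vanishes on it. Therefore $\tr(ZC)\le P$, and
\[
\tr(U^TB)=\sum_jb_j,\qquad \tr(LK)=K_{NN}\qquad\text{on }\mathcal V .
\]
The first identity says that column $j$ of $U$ is supported on $V_j$ and sums to $1$.

In the second identity, $K_{uv}$ is unconstrained for distinct non-adjacent $u,v$, so $L_{uv}=0$ for those pairs. Thus $L=L_w$, where $w_{uv}=-L_{uv}$ on edges between agents and $w_{0v}=(L\one)_v$. With $K_{00}:=0$, the identity becomes
\[
\sum_{u\to v}w_{uv}(K_{vv}-K_{uu})=K_{NN}.
\]
The diagonal of $K$ is arbitrary, so $w$ is a unit flow.

The matrix $L_w$ is positive semidefinite but may be singular. For $\eta\in(0,1)$, let $w'=(1-\eta)w+\eta w^0$. Then $(w',U)$ is a circuit, and the multiplier stays positive semidefinite when $L$ is replaced by the larger matrix $L_{w'}/(1-\eta)$. Taking a Schur complement gives $Z\succeq(1-\eta)U^TL_{w'}^{-1}U$. Hence $P\ge(1-\eta)(\cR(C)+\one^TC\one)$, and we let $\eta\to0$.

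\textbf{Step 3: The formula for $\Esq$.}
We must check that singular Gram matrices do no worse. Every circuit has $\one^TL_w\one=\sum_vw_{0v}=1$. For $c\in\R^d$, Cauchy--Schwarz then gives $(\one^Tc)^2=(\one^TUc)^2\le c^TU^TL_w^{-1}Uc$. So $U^TL_w^{-1}U-\one\one^T\succeq0$, and $\cR(C)\le\cR(C+\eta I)$. Since $\cR$ is positively homogeneous, rescaling $C+\eta I$ and letting $\eta\to0$ completes the proof.
\end{proof}

For example, take two agents $1\to2$ with $S_v=\{v\}$. The circuits have $w_{01}=w_{12}=a$ and $w_{02}=1-a$ with $0<a<2$. Inverting $L_w$ gives
\[
\cR(C)=\inf_{0<a<2}\frac{\|(1-a)g_1-ag_2\|^2}{a(2-a)} .
\]
The choice $a=1/2$ bounds this by $1/3$ for benchmarks of size $1$, and it is optimal when $g_2=-2g_1$. So $\Esq=1/3$.

\begin{remark}[Other Learners and Benchmarks]
Lemma~\ref{lem:upper} uses only \eqref{eq:orth}. It therefore applies to agents who project $y$ onto any larger space of functions of their inputs, including Bayesians who report conditional expectations. On centered Gaussian instances, Bayesian and least squares agents coincide, so Theorem~\ref{thm:exact} holds for Bayesians too.

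As in \cite{KRR}, the benchmark need not be the unconstrained optimum. The exact worst case with $y=g$ is obtained from \eqref{eq:sdp} by adding the linear constraints $b=C\one$ and $K_{vv}=\sum_jB_{vj}$. In every later lower bound the benchmark is Bayes optimal, so those rates hold under either convention.
\end{remark}

\section{Extension to General Loss Functions}\label{sec:general}

Negative flows are legitimate for squared loss because Lemma~\ref{lem:basic} gives an equality on each edge. Other losses give only an inequality. This leads to a simpler, combinatorial characterization.

\subsection{Blind Spots}

\begin{definition}[Blind-Spot Number]
A \emph{blind-spot assignment} $\phi$ gives each agent $v$ a probability vector $\phi_v\in\R^d$ that vanishes on $S_v$. Its \emph{width} $k(\phi)$ is the number of blocks that receive positive mass from some agent. Its \emph{variation} is
\[
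Q(\phi)=\max_{\text{directed paths }\Pi}\ \sum_{(u\to v)\in\Pi}\|\phi_u-\phi_v\|_1^2 .
\]
The \emph{blind-spot number} is $\kappa=\min_\phi\,(k(\phi)+Q(\phi))$. If some agent sees every block, then $\kappa=\infty$.
\end{definition}

Audiences are nonempty, so the width is at least $2$. Given $\phi$ of variation $Q$, let $t_v$ be $v/N$ plus the largest variation of a path ending at $v$. Then
\begin{equation}\label{eq:clock}
0<t_v\le Q+1,\qquad t_v-t_u>\|\phi_u-\phi_v\|_1^2\quad\text{for every edge }u\to v.
\end{equation}

\subsection{An Upper Bound for Every Smooth Loss}

We show that an instance with large error produces a cheap assignment. Maurey's argument controls its width.

\begin{lemma}[Sparsification]\label{lem:maurey}
For every benchmark $g$ of size at most $1$ and every integer $k\ge1$, some benchmark $\hat g$ of size at most $1$ uses at most $k$ blocks and has $\cL(\hat g)\le\cL(g)+1/k$. In particular, $e_v\le1$ whenever $v$ and its ancestors together see every block.
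\end{lemma}
\begin{proof}
We may assume that the size $A$ of $g$ is positive. Let $\hat g$ be the average of $k$ independent draws, each equal to $Ag_j/\|g_j\|$ with probability $\|g_j\|/A$. Over the draws, $\hat g$ has mean $g$, and $\|\hat g-g\|^2$ has mean at most $1/k$. The right side of \eqref{eq:smooth}, with $h=g$, gives the first claim. For the second, take $k=1$ and recall that loss does not increase along edges.
\end{proof}

\begin{lemma}[Upper Bound]\label{lem:kappaupper}
For every network and every smooth loss, $\Err_\ell\le35/\kappa$.
\end{lemma}
\begin{proof}
Suppose the output has excess loss $\epsilon\in(0,1]$. Apply Lemma~\ref{lem:maurey} with $k=\lceil2/\epsilon\rceil\le3/\epsilon$, and replace $g$ by $\hat g$. Now every agent has $e_v\ge\epsilon/2$.

Let $\psi_v(j)=|\ip{r_v}{g_j}|$. By Lemma~\ref{lem:basic}, $\psi_v$ vanishes on $S_v$ and $\|\psi_v\|_1\ge e_v/2$. So $\phi_v=\psi_v/\|\psi_v\|_1$ is an assignment of width at most $k$. On an edge $u\to v$ we have $\|\psi_u-\psi_v\|_1\le\|r_u-r_v\|\le\sqrt{e_u-e_v}$, and so
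\[
\|\phi_u-\phi_v\|_1^2\le\frac{4\|\psi_u-\psi_v\|_1^2}{\|\psi_u\|_1^2}\le\frac{16(e_u-e_v)}{e_u^2}\le16\Big(\frac1{e_v}-\frac1{e_u}\Big).
\]
Summing along a path gives $Q(\phi)\le32/\epsilon$. Hence $\kappa\le35/\epsilon$.
\end{proof}

\subsection{Lower Bounds from Blind Spots}

Conversely, every assignment yields a hard classification problem. We first give the agents small errors on their blind spots. We then add rare events on which one agent is very confident, and use them to make the optimality conditions hold exactly.

\begin{lemma}[Logistic Loss on Any Network]\label{lem:logistic}
If a network has an assignment of width $k$ and variation $Q$, then
\[
\Elog\ge\frac1{3000\,k^2(Q+1)} .
\]
\end{lemma}
\begin{proof}
Let $J$ be the set of $k$ blocks used, let $\sigma(t)=1/(1+e^{-t})$, and let $\eta>0$ be small. The features will be functions on a finite space with the following points:
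\begin{itemize}
\item a point $j$ of probability $1/k^2$ for each $j\in J$;
\item a point $\omega_v$ of probability $\eta/k^2$ for each agent $v$;
\item one point with the remaining probability, at which all $g_j$ and $f_v$ vanish.
\end{itemize}
For $j\in J$, let $g_j$ be the indicator of point $j$, and let $g_j=0$ otherwise. Then $g$ has size $1$. Given the point, draw $y\in\{0,1\}$ with mean $\sigma(g)$. Let $\cF$ be the space of all functions of the point. The projection of $2r_v$ onto $\cF$ is $s_v=\sigma(g)-\sigma(f_v)$.

\textbf{Step 1: Predictions on $J$.}
For $x\in[0,0.1]$, let $F(x)=\int_0^x\sigma^{-1}(\sigma(1)-t)\,dt$. Since $\sigma(1)-x\in[0.63,0.74]$, we have $1/2\le F'\le1$ and $|F''|\le6$. For $z\in[0,0.1]^J$, let $\Phi(z)=\sum_jF(z(j))$. With $t_v$ as in \eqref{eq:clock}, set
\[
\epsilon=\frac1{1000(Q+1)},\qquad \epsilon_v=\epsilon\Big(2-\frac{t_v}{Q+1}\Big)\in[\epsilon,2\epsilon].
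\]
The map $\lambda\mapsto\Phi(\lambda\phi_v)$ vanishes at $0$ and has derivative in $[1/2,1]$. So there is $\lambda_v\in[\epsilon,4\epsilon]$ such that $z_v=\lambda_v\phi_v$ satisfies $\Phi(z_v)=\epsilon_v$. Define $f_v(j)=F'(z_v(j))$, so that $s_v(j)=z_v(j)$. This gives $\ip{r_v}{g_j}=0$ for $j\in S_v$.

Let $a_{uv}=\sum_{j\in J}f_u(j)s_v(j)=\nabla\Phi(z_u)\cdot z_v$, and note that $a_{uv}\ge\epsilon/2$. We claim that
\begin{equation}\label{eq:slack}
a_{uv}<a_{uu}\qquad\text{for every edge }u\to v.
\end{equation}
Put $\delta=\|\phi_u-\phi_v\|_1$ and $\Delta=\epsilon_u-\epsilon_v$. By \eqref{eq:clock}, $\epsilon\delta^2/(Q+1)<\Delta\le\epsilon$. The bounds on $F'$ give
\[
\tfrac12|\lambda_u-\lambda_v|\le|\Phi(\lambda_u\phi_v)-\Phi(\lambda_v\phi_v)|\le\lambda_u\delta+\Delta .
\]
Hence $\|z_u-z_v\|_1\le\lambda_u\delta+|\lambda_u-\lambda_v|\le12\epsilon\delta+2\Delta$. By Taylor's theorem,
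\begin{align*}
a_{uv}-a_{uu}&\le\Phi(z_v)-\Phi(z_u)+3\|z_u-z_v\|_1^2\\
&\le-\Delta+864\epsilon^2\delta^2+24\Delta^2\;\le\;(-1+0.864+0.024)\Delta<0 .
\end{align*}

\textbf{Step 2: Predictions on the rare points.}
Set $f_v(\omega_u)=0$ unless $u\in\Pa(v)\cup\{v\}$. The remaining conditions in \eqref{eq:orth} read
\begin{equation}\label{eq:rare}
a_{uv}+\eta\sum_{i\le u}f_u(\omega_i)\,s_v(\omega_i)=0\qquad(u\in\Pa(v)\cup\{v\}),
\end{equation}
where $s_v(\omega_i)=\frac12-\sigma(f_v(\omega_i))$. This system is triangular. We solve equation $(u,v)$ for $f_v(\omega_u)$, in increasing order of $v$ and, for each $v$, in increasing order of $u$. We show by induction that solutions exist for all small $\eta$, and that as $\eta\to0$,
\[
f_v(\omega_u)=O(1)\quad(u\ne v),\qquad \eta f_v(\omega_v)\to2a_{vv}.
\]
In equation $(u,v)$, the terms with $i<u$ are already determined and contribute $O(\eta)$. If $u\ne v$, the equation prescribes
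\[
s_v(\omega_u)=-\frac{a_{uv}+O(\eta)}{\eta f_u(\omega_u)}\;\longrightarrow\;-\frac{a_{uv}}{2a_{uu}} .
\]
By \eqref{eq:slack}, the limit lies in $(-\frac12,0)$, so a bounded value of $f_v(\omega_u)$ solves the equation. If $u=v$, the unknown $x=f_v(\omega_v)$ must satisfy $\eta x(\sigma(x)-\frac12)=a_{vv}+O(\eta)$. This has a positive solution. It tends to infinity as $\eta\to0$, and therefore $\eta x\to2a_{vv}$.

\textbf{Step 3: The excess loss.}
The matrix $(s_v(\omega_u))$ is triangular with nonzero diagonal, so the $s_v$ are linearly independent. Lemma~\ref{lem:real} gives an instance with predictions $f_v$. Since $g$ is the true logit, the conditional excess loss is nonnegative at every point. At $\omega_N$ it is at least $f_N(\omega_N)/2-\ln2$. Hence
\[
\liminf_{\eta\to0}e_N\ge\frac{a_{NN}}{k^2}\ge\frac1{2000\,k^2(Q+1)}.\qedhere
\]
\end{proof}

For squared loss we cannot correct the conditions one edge at a time. We instead need to complete a partial matrix.

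\begin{lemma}[Gaussian Instances]\label{lem:gauss}
Let $\phi$ be an assignment of width $k$, and let $\tau_1,\dots,\tau_N>0$. Suppose some $\Xi\succ0$ satisfies $\Xi_{uv}=\tau_u-\phi_u\cdot\phi_v$ whenever $u=v$ or $u\to v$. Then $\Esq\ge1/(k^2\tau_N)$.
\end{lemma}
\begin{proof}
For each of the $k$ blocks used, let $g_j=Z_j/k$, where the $Z_j$ are independent standard Gaussians. Let the other $g_j$ be zero, and let $y=g$. Draw $\zeta\sim\mathcal N(0,\Xi)$ independently, and set
\[
\rho_v=\sum_j\phi_v(j)Z_j+\zeta_v,\qquad f_v=y-\frac{\rho_v}{k\tau_v}.
\]
Then $\ip{\rho_v}{g_j}=0$ for $j\in S_v$, and $\ip{\rho_v}{y}=1/k$. Also $\ip{\rho_v}{\rho_u}=\tau_u$ for $u\in\Pa(v)\cup\{v\}$. So the residuals $\rho_v/(k\tau_v)$ satisfy \eqref{eq:orth}, and they are linearly independent. Lemma~\ref{lem:real}, with $\cF$ spanned by the $Z_j$ and $\zeta_v$, gives an instance with $e_N=1/(k^2\tau_N)$.
\end{proof}

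\begin{lemma}[Squared Loss on Trees]\label{lem:tree}
Suppose the underlying undirected graph is a tree. If there is an assignment of width $k$ and variation $Q$, then $\Esq\ge1/(k^2(2Q+4))$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:gauss} with $\tau_v=2+2t_v$. The prescribed diagonal entries are at least $1$. For an edge $u\to v$, put $\delta=\|\phi_u-\phi_v\|_2$ and $\beta=\phi_u\cdot(\phi_u-\phi_v)$, so that $|\beta|\le\delta$. The prescribed entries satisfy $\Xi_{uv}=\Xi_{uu}+\beta$ and $\Xi_{vv}=\Xi_{uu}+\tau_v-\tau_u+2\beta-\delta^2$. Since $\tau_v-\tau_u>2\delta^2$,
\[
\Xi_{uu}\Xi_{vv}-\Xi_{uv}^2=\Xi_{uu}(\tau_v-\tau_u-\delta^2)-\beta^2>0 .
\]
So each edge prescribes a correlation $c\in(-1,1)$. Root the tree and give the root a unit vector. Moving outward, give each vertex $c$ times its predecessor's vector plus $\sqrt{1-c^2}$ times a new orthogonal unit vector. Scaled to lengths $\sqrt{\Xi_{vv}}$, these linearly independent vectors have the required Gram matrix.
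\end{proof}

\subsection{Overall Characterization}

\begin{theorem}[Blind Spots Characterize Aggregation]\label{thm:kappa}
For logistic loss on every network, and for squared loss on every tree,
\[
\frac1{3000\min(d,\kappa)^2\,\kappa}\;\le\;\Err_\ell\;\le\;\frac{35}{\kappa}.
\]
For any sequence of networks, the following are equivalent: $\kappa\to\infty$; $\Elog\to0$; and $\Err_\ell\to0$ for every smooth loss.
\end{theorem}
\begin{proof}
An optimal assignment has $k\le\min(d,\kappa)$ and $Q+1\le\kappa$. Apply Lemmas~\ref{lem:kappaupper}, \ref{lem:logistic} and~\ref{lem:tree}.
\end{proof}

\begin{remark}[Paths]\label{rem:paths}
Suppose $M$ consecutive agents on a path see every block. Each coordinate of $\phi$ vanishes at one of them, so the $\ell_1$ changes between them sum to at least $1$, and their squares sum to at least $1/M$. A covered path of $D$ agents thus forces $\kappa\ge D/M^2$, which recovers the upper bound of \cite{Rates}.

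Irregular paths are equally simple. Take a path with $d=2$ in which no agent sees both blocks. List the agents who see a block, and let $m_1,m_2,\dots$ be the distances between successive ones whose blocks differ. Linear interpolation gives $\kappa=2+4\sum_i1/m_i$. So under either loss the error is $\Theta(1/(1+\sum_i1/m_i))$. Divergence of such a sum is the quasi-cyclic condition that Tseng and Bertsekas \cite{TB} use as a sufficient condition for coordinate relaxation.
\end{remark}

\section{Regression and Classification Differ}\label{sec:differ}

In this section we show that Lemma~\ref{lem:tree} fails for general DAGs. The reason is that least squares agents can be forced to make \emph{orthogonal} updates, which largely cancel when averaged. By Lemma~\ref{lem:basic}, under squared loss,
\begin{equation}\label{eq:four}
\ip{f_{u'}-f_u}{f_{v'}-f_v}=0\quad\text{whenever $u$ and $u'$ are both parents of both $v$ and $v'$.}
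\end{equation}

\subsection{A Network That Aggregates Only for Least Squares}

\begin{proposition}\label{prop:strip}
For every integer $m\ge1$, there is a network with $d=2$, $\Esq\le2/m$ and $\Elog\ge10^{-6}$.
\end{proposition}
\begin{proof}
Take agents $(x,t)$ in columns $0\le x\le m$ and rows $1\le t\le4m^2$. Include the edge $(x,t)\to(x',t')$ whenever $t<t'$ and $|x-x'|\le1$. Add an output agent with all of these as parents. Column $0$ sees block $1$, column $m$ sees block $2$, and no other agent sees a block.

Let $\phi_{(x,t)}=(x/m,1-x/m)$, with any value at the output. Its variation is at most $4m^2\cdot4/m^2+4=20$, so Lemma~\ref{lem:logistic} gives the bound on $\Elog$.

For squared loss, assume $e_N>0$ and consider only the last $2m^2$ rows. There $0<e_v\le1$, by Lemma~\ref{lem:maurey}. Let $\bar r_x$ be the average of $r_{(x,t)}$ over the $m^2$ rows with $t\equiv x\pmod2$. The agents that appear in $\bar r_x$ or $\bar r_{x+1}$ form a clique with one agent in each row. Pair consecutive rows. By \eqref{eq:four}, $\bar r_x-\bar r_{x+1}$ is the average of $m^2$ orthogonal differences, and by Lemma~\ref{lem:basic} their squared norms sum to at most $1$. Thus $\|\bar r_x-\bar r_{x+1}\|\le1/m^2$. Since $\bar r_0\perp g_1$ and $\bar r_m\perp g_2$,
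\[
e_N\le2\ip{\bar r_0}{g}=2\ip{\bar r_0-\bar r_m}{g_2}\le2/m.\qedhere
\]
\end{proof}

Here $\kappa\le22$, so by Remark~\ref{rem:paths} no covered path certifies a vanishing error. Covered paths are therefore not the only route to aggregation.

\subsection{A Lower Bound from the Theta Function}

Let $\bar\vartheta$ be the minimum of $\lambda_{\max}(T)$ over symmetric $N\times N$ matrices with $T_{uv}=1$ whenever $u=v$ or $u,v$ are adjacent. This is the Lov\'asz number of the complement of the underlying graph. It lies between the clique number and the chromatic number of that graph \cite{Lovasz}.

\begin{lemma}[Theta Lower Bound]\label{lem:theta}
If there are $k$ blocks that no single agent sees all of, then $\Esq\ge1/(5k^2D\bar\vartheta)$.
\end{lemma}
\begin{proof}
Let $\phi_v$ be the point mass on one of these blocks that $v$ does not see. Let $h_v\le D$ be the largest number of agents on a path ending at $v$. The $D\times D$ matrix $(\min(i,i'))$ is at least $I/4$, because it is positive definite and its inverse is tridiagonal with absolute row sums at most $4$. Hence the matrix
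\[
\Gamma_{uv}=\min(h_u,h_v)-\tfrac14\one[h_u=h_v]+\tfrac14\one[u=v]
\]
satisfies $\Gamma\succeq I/4$. It has $\Gamma_{uv}=h_u$ when $u=v$ or $u\to v$.

Let $T$ attain $\bar\vartheta$, and let $T'_{uv}=T_{uv}\,(\phi_u\cdot\phi_v)$. This is a direct sum of principal submatrices of $T$, so $T'\preceq\bar\vartheta I$. Now apply Lemma~\ref{lem:gauss} with $\Xi=5\bar\vartheta\,\Gamma-T'\succ0$ and $\tau_v=5\bar\vartheta h_v$.
\end{proof}

\subsection{Random Networks}

We use the following standard bound \cite[Corollary 4.4.8]{Vershynin}. Suppose a symmetric $n\times n$ matrix has independent, mean-zero entries on and above the diagonal, each at most $b$ in absolute value. Then its operator norm is $O(b\sqrt n)$ with probability at least $1-4e^{-n}$.

\begin{theorem}[Rates on Random DAGs]\label{thm:random}
Fix $q\in(0,1)$ and $M\ge2$. For each $u<v$ in $[N]$, include the edge $u\to v$ independently with probability $q$. With probability $1-o(1)$,
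\[
\Esq=\Theta(N^{-3/2})\qquad\text{and}\qquad\Elog=\Theta(N^{-1})
\]
simultaneously for all allocations in which any $M$ consecutively numbered agents together see every block, and some two blocks have disjoint audiences. The constants depend only on $q$ and $M$.
\end{theorem}

One such allocation has a block for the odd agents, a block for the even agents, and, for each $v$, a block seen by everyone except $v$. It is non-nested, so both rates are attained by pure instances.

\begin{proof}
\textbf{Step 1: Lower bounds.}
Let $T_{uv}=-q/(1-q)$ for distinct non-adjacent $u,v$, and $T_{uv}=1$ otherwise. The off-diagonal entries have mean zero, so $\bar\vartheta=O(\sqrt N)$ with probability $1-o(1)$. Deleting agents does not increase $\bar\vartheta$. Lemma~\ref{lem:theta} with $k=2$ gives $\Esq=\Omega(N^{-3/2})$. Point masses on the two special blocks form an assignment with $Q\le4N$, so Lemma~\ref{lem:logistic} gives $\Elog=\Omega(1/N)$.

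\textbf{Step 2: A chain of cliques.}
Cut $[N-1]$ into $\lfloor(N-1)/M\rfloor$ windows of $M$ consecutive agents, ignoring any remainder. Scan the windows from last to first, keeping a \emph{head} that is initially agent $N$. Accept a window if it is a clique and its last agent is a parent of the head. In that case its first agent becomes the head.

Each test examines new edges and succeeds with probability $q^{\binom M2+1}$. So with probability $1-o(1)$ we accept $m=\Omega(N)$ windows. Call them $W_1,\dots,W_m$ in increasing order. One path runs through all of them, so $\kappa\ge m/M$ by Remark~\ref{rem:paths}. Hence $\Elog=O(1/N)$.

\textbf{Step 3: Linked windows.}
Call $i,i'$ \emph{linked} if $|i-i'|\ge2$ and all $M^2$ edges between $W_i$ and $W_{i'}$ are present. The scan examined none of these edges. Define
\[
H_{ii'}=1-q^{-M^2}\one[i,i'\text{ are linked}].
\]
Conditional on the scan, the entries with $i'\ge i+2$ are independent, bounded and centered. The three central diagonals contribute at most $3$ to any operator norm.

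Let $s_0=\lceil\frac12\log_2m\rceil$, $s_1=\lfloor\log_2m\rfloor$, and $I_s=\{2^s,\dots,2^{s+1}-1\}$. By a union bound, with probability $1-o(1)$, the principal submatrix of $H$ on $I_s$ has norm at most $c\,2^{s/2}$ for all $s_0\le s<s_1$. Here $c$ depends only on $q$ and $M$. This event does not involve the allocation.

\textbf{Step 4: The upper bound for squared loss.}
Fix an instance with $e_N>0$. Let $v_i$ be the first agent of $W_i$, and let $\epsilon_i=e_{v_i}>0$. Fix $s$ with $s_0\le s<s_1$, and put $n=2^s$.

For a block $j$ and each $i\in I_s$, choose $u_i\in W_i\cap V_j$ and let $\delta_i=f_{u_i}-f_{v_i}$. By Lemma~\ref{lem:basic},
\[
\ip{r_{v_i}}{g_j}=\ip{\delta_i}{g_j},\qquad\|\delta_i\|^2\le\epsilon_i-\epsilon_{i+1}.
\]
For linked pairs $\ip{\delta_i}{\delta_{i'}}=0$ by \eqref{eq:four}, and for all other pairs $H_{ii'}=1$. Therefore
\[
\Big\|\sum_{i\in I_s}\delta_i\Big\|^2=\sum_{i,i'\in I_s}H_{ii'}\ip{\delta_i}{\delta_{i'}}\le c\sqrt n\sum_{i\in I_s}\|\delta_i\|^2\le c\sqrt n\,\epsilon_n .
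\]
Summing over blocks, and using $\sum_j\|g_j\|\le1$, we get
\[
n\,\epsilon_{2n}\le\sum_{i\in I_s}\epsilon_i\le2\sum_j\sum_{i\in I_s}\ip{r_{v_i}}{g_j}\le2\big(c\sqrt n\,\epsilon_n\big)^{1/2}.
\]
In terms of $\gamma_s=2^{3s/2}\epsilon_{2^s}/(32c)$, this says $\gamma_{s+1}\le\sqrt{\gamma_s}$. By Lemma~\ref{lem:maurey}, $\gamma_{s_0}=O(m)$. After $s_1-s_0\ge\frac12\log_2m-2$ square roots, $\gamma_{s_1}=O(1)$. Hence $e_N\le\epsilon_{2^{s_1}}=O(N^{-3/2})$.
\end{proof}

\section{Aggregation under a Random Allocation Model}\label{sec:perc}

So far the distribution could depend on the allocation. We now turn to the random model of \cite{KRR}. The DAG and the distribution are fixed first. Each block is then placed in each $S_v$ independently with probability $p\in(0,1)$. Blocks may be single features, and audiences may now be empty.

\begin{definition}[Percolated Depth]
Give the agents independent integer weights $\xi_v\ge0$ with $\Pr[\xi_v\ge i]=p^i$. Let $\Lambda_v=\xi_v+\max_{u\in\Pa(v)}\Lambda_u$, where an empty maximum is $0$. The \emph{percolated depth} is the last-passage time $\Lambda=\Lambda_N$.
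\end{definition}

Bateni et al.\ \cite{Networks} analyze a designer who assigns features greedily along a path. They also show that the chain distribution of \cite{KRR} requires a path that sees its features in order. We couple versions of both arguments to the same random variable $\Lambda$.

\begin{theorem}[Percolated Depth Characterizes Aggregation]\label{thm:perc}
Fix any DAG, any $p$, and any integer $k\ge1$.
\begin{enumerate}
\item For every smooth loss, every distribution, and every benchmark of size at most $1$,
\[\Pr[e_N>4/k]\le\Pr[\Lambda<k].\]
\item For squared loss, there is a distribution with $k$ scalar features and $y=g$ of size at most $1$ such that
\[\Pr[e_N\ge1/(2k^3)]\ge\Pr[\Lambda<k].\]
\end{enumerate}
Hence, along any sequence of DAGs and values of $p$, least squares agents satisfy $\sup\Pr[e_N>\eta]\to0$ for every $\eta>0$ if and only if $\Lambda\to\infty$ in probability. The supremum is over $d$, the distribution, and benchmarks of size at most $1$.
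\end{theorem}
\begin{proof}
\textbf{Part 1.}
For a predictor $h$, let $e(h)=\cL(h)-\cL(g)$. Let $\pi(h)=4/e(h)$ if $e(h)>0$, and $\pi(h)=\infty$ otherwise. We reveal the allocation in topological order.

At agent $v$, keep a subspace $X$, initially spanned by the parents' predictions, and let $h$ minimize $\cL$ over $X$. Suppose $e(h)>0$. As in Lemma~\ref{lem:basic}, $e(h)\le2\ip{r(h)}{g}$. So some block $j$ satisfies
\[
\ip{r(h)}{g_j}\ge\tfrac12e(h)\,\|g_j\|>0 .
\]
Reveal whether $j\in S_v$. If not, stop. If so, count a success, add $g_j$ to $X$, and repeat. Because $r(h)\perp X$, no block is queried twice. If $e(h)\le0$ at any point, continue with auxiliary coins of bias $p$ until the first failure. Finally, reveal the rest of $S_v$.

Given the past, each trial succeeds with probability $p$. So the numbers of successes $\xi_v$ are independent and have the required geometric law. By the right side of \eqref{eq:smooth}, a step along $g_j$ lowers $e(h)$ by at least $e(h)^2/4$. Each success therefore raises $\pi(h)$ by at least $1$, or leaves it infinite. Since $X$ stays inside the span of the agent's inputs,
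\[
\pi(f_v)\ge\xi_v+\max_{u\in\Pa(v)}\pi(f_u).
\]
By induction $\pi(f_N)\ge\Lambda$, which proves the claim.

\textbf{Part 2.}
Let $Z_1,\dots,Z_k$ be independent standard Gaussians. Let $x_j=Z_j-Z_{j+1}$ for $j<k$, and $x_k=Z_k$. Put $g_j=x_j/(\sqrt2k)$, so that $y=g=Z_1/(\sqrt2k)$. Extend the random sets $S_v$ to dummy indices $j>k$.

Working in topological order, let $a=\max_{u\in\Pa(v)}\Lambda_u$, and let $\xi_v$ be the largest $i\ge0$ with $a+1,\dots,a+i\in S_v$. These weights are again independent and geometric.

We claim that $f_v\in\mathrm{span}\{x_j:j\le\Lambda_v\}$. By induction, the parents' predictions lie in this span. Agent $v$ does not see feature $\Lambda_v+1$. Its features of larger index are orthogonal to $y$ and to the span, so they do not enter its projection. This proves the claim.

If $\Lambda<k$, then $f_N$ is orthogonal to $Z=Z_1+\dots+Z_k$. Hence $e_N\ge\ip{y}{Z}^2/\|Z\|^2=1/(2k^3)$.
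\end{proof}

On a path, $\Lambda$ is a sum of $D$ geometric weights, so depth $O(1/(p\eta))$ gives excess error at most $\eta\le1$ with probability $0.99$. On a complete binary tree directed toward its root, depth $O(\log(2/p)/\eta)$ suffices. Indeed, the top $\lceil\log_2(2/p)\rceil$ levels of any subtree contain a positive weight with probability at least $1-1/e$. We can descend through such a weight and repeat in a new subtree. So branching improves the guarantee at a fixed depth, which is consistent with the role of subtree size in the experiments of \cite{KRR}.

\begin{thebibliography}{99}

\bibitem{ADLO} D. Acemoglu, M. Dahleh, I. Lobel, and A. Ozdaglar. Bayesian learning in social networks. \emph{Review of Economic Studies}, 2011.

\bibitem{Class} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Networked information aggregation for binary classification. arXiv:2605.01082, 2026.

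\bibitem{Rates} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

\bibitem{Networks} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal networks for agentic information aggregation. arXiv:2609.35537, 2026.

\bibitem{Finite} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Finite-sample and communication-efficient networked information aggregation. arXiv:2611.11032, 2026.

\bibitem{BM} D. Bergemann and S. Morris. Robust predictions in games with incomplete information. \emph{Econometrica}, 2013.

\bibitem{Collab} N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. In \emph{SODA}, 2026.

\bibitem{DH} K. Dasaratha and K. He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.

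\bibitem{DeVore} R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 1996.

\bibitem{DTay} Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming}, 2020.

\bibitem{DT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 2014.

\bibitem{GJ} B. Golub and M. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2010.

\bibitem{Juhasz} F. Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. \emph{Combinatorica}, 1982.

\bibitem{KHG} Y. Kamri, J. Hendrickx, and F. Glineur. On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions. arXiv:2211.17018, 2022.

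\bibitem{KRR} M. Kearns, A. Roth, and E. Ryu. Networked information aggregation via machine learning. In \emph{SODA}, 2026. arXiv:2507.09683.

\bibitem{Lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 1979.

\bibitem{Pal} A. Pal. Optimal lower bounds for networked information aggregation. arXiv:2608.15472, 2026.

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem{THG} A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.

\bibitem{TB} P. Tseng and D. Bertsekas. Relaxation methods for problems with strictly convex separable costs and linear constraints. \emph{Mathematical Programming}, 1987.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

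\end{thebibliography}

\end{document}
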